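# The Price of a Closed Suffix: Exact Bias and Optimal Step Complexity of Causal Flow Policies

Claude

*Autonomous unpublished manuscript*

| Perfectly trained field | Full attention | Causal attention |
|---|---|---|
| Response to weak pairwise dependence (Theorem 1) | $1$ | $1/2$ |
| Generated power over true power, $\theta^{-4}$ spectrum (Theorem 3) | $1$ | $e^{\pi}\approx 23.1$ |
| Euler steps for KL error $\varepsilon\le 1$ on $H$ autoregressive actions (Theorem 4) | $O(H^{1/2}/\sqrt\varepsilon)$ | $\Theta(H^{3/2}/\sqrt\varepsilon)$ |

**Table 1. A causal mask changes what flow matching samples, and no noise schedule repairs this cheaply.** The first two rows use one flow time for the whole chunk. The last causal entry is optimal over all per-token schedules.

## Abstract

Distilling a synchronous flow policy into a delayed one calls for a teacher whose early action tokens do not depend on its late ones. Causal attention provides this for every delay, apparently for free. We ask which distribution a perfectly trained causal flow policy samples. For arbitrary data, its field follows the flow-matching path only if the actions are independent. For Gaussian chunks and any per-token noise schedule, its excess entropy is exactly an integrated filtering error, and it is exact only if each action waits for those it depends on. On smooth trajectories the bias is universal: power on a $\theta^{-4}$ spectrum is multiplied by $e^{\pi}$. Finally, for every stable first-order autoregressive chunk with nonzero correlation, the best $N$-step Euler schedule has KL error $\Theta(\min\{HN^{-2/3},H^3N^{-2}\})$, against $O(HN^{-2})$ with full attention. At high accuracy, no pyramid or rolling schedule beats generating one action at a time by more than a constant factor.

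## 1. Introduction

Flow-based robot policies generate a chunk of $H$ actions by integrating a learned velocity field from Gaussian noise. Kim et al. [1] distill such a policy into a student that acts with a delay of $K$ steps. The teacher's chunk is shifted by $K$, so only its first $H-K$ tokens supervise the student. Their analysis therefore assumes a *closed suffix*: these tokens must not depend on the last $K$.

They meet this assumption in two ways. For $\pi_{0.5}$, they fine-tune the teacher with the last $K$ tokens masked. For SmolVLA [2], nothing has to be done, because causal attention closes the suffix for every $K$ at once.

We ask what the second route costs. **Which distribution does a perfectly trained causal flow policy sample, and how many steps does it need to sample the right one?**

Flow matching needs the posterior mean of each action given the whole noisy chunk, which is a smoother. A causal network learns the posterior mean given the tokens so far, which is a filter. Each prefix is denoised optimally, but the resulting velocities do not fit together. The usual remedy denoises early tokens ahead of late ones [3], so a full answer must cover all per-token schedules. Our contributions are as follows.

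- **The bias and its exact size.** We show that the causal field leaves the flow-matching path for all dependent data. For Gaussian chunks, we compute its excess entropy and characterize the exact schedules (Theorems 1 and 2).
- **Universal constants for smooth actions.** We derive the generated spectrum of a stationary Gaussian sequence. On a power-law spectrum, the distortion depends only on the exponent (Theorem 3).
- **Matching bounds over all schedules.** We determine the optimal Euler error, up to constants, for every chunk length and step budget (Theorem 4).

## 2. Related Work

**Causal denoisers and per-token schedules.** Diffusion Forcing [3] trains a causal denoiser with independent noise levels and proves that this optimizes a likelihood lower bound for all schedules. It does not determine when the sampler is exact. Its authors observe frame-to-frame jumps when a causal model uses one shared noise level, and give an intuitive explanation. Staggered schedules also appear in [4, 5]. That jointly denoised tokens should see each other is used as a design principle in [6].

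**Mismatch results.** The closest theoretical work is Causal Forcing [7]. It shows that regressing a causal student on the flow map of a bidirectional teacher misses the data distribution. It also shows a mismatch when a model trained on noisy context receives clean context. Both results are qualitative. Here there is no flow-map regression, and the field is optimal at every noise level at which it is queried. Denoisers restricted to local windows are analyzed in [8].

**Tools.** Gaussian samplers with unrestricted scores are studied in [9, 10], and the angular form of DDIM is from [11]. Our full-attention bound is a routine calculation of this kind, included for comparison. Theorem 2 is in the spirit of the identities between information and estimation error in [12]. Theorem 3 uses classical prediction theory [13].

To our knowledge, neither the distortion of the causal sampler nor a step lower bound over its schedules has been derived before.

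## 3. Preliminaries

**Full and causal fields.** Fix the observation and any committed actions. Let $p$ be the law of the remaining chunk $a=(a_1,\dots,a_H)$, with $a_i\in\mathbb R^d$ and finite second moments. Token $i$ has flow time $\tau_i\in[0,1]$, and training uses
$$x_i=\tau_i a_i+(1-\tau_i)\epsilon_i,\qquad \epsilon\sim\mathcal N(0,I).$$
The flow-matching loss [14] regresses on $a-\epsilon$. Its minimizers with full and with causal attention are
$$v_i^{\rm full}=\mathbb E[a_i-\epsilon_i\mid x],\qquad v_i=\mathbb E[a_i-\epsilon_i\mid x_{\le i}].$$
All results concern these population minimizers.

**Schedules.** A *schedule* moves every $\tau_i$ monotonically from $0$ to $1$. It is deterministic and may depend on $p$. It is *shared* if all $\tau_i$ are equal. Starting from $x=\epsilon$, the *ODE sampler* solves $dx_i=v_i\,d\tau_i$ along a continuous, piecewise $C^1$ schedule. The *$N$-step Euler sampler* is
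$$x_i^{n+1}=x_i^n+(\tau_i^{n+1}-\tau_i^n)\,v_i(x^n,\tau^n),\qquad 0=\tau_i^0\le\dots\le\tau_i^N=1.$$
One step is one parallel evaluation of the network. Tokens may pause and may be denoised in any order. We write $\hat a$ for the output and $\hat p$ for its law.

## 4. What a Causal Flow Policy Samples

### 4.1 Arbitrary data

**Theorem 1.** *Use a shared schedule.*

*(i) Let $p_\tau$ be the density of $x$. The equation $\partial_\tau p_\tau+\nabla\cdot(p_\tau v)=0$ holds at some $\tau\in(0,1)$ if and only if $a_1,\dots,a_H$ are independent.*

*(ii) Let $p=(1+\lambda f(a_J))\,\mu^{\otimes H}$, where $\mu$ has compact support and $J$ is a set of $k$ indices. Suppose $f$ is bounded, symmetric, and has zero $\mu$-integral in each argument. For every Euler grid and every symmetric $C^1$ function $\varphi$ with bounded gradient,*
$$\partial_\lambda\,\mathbb E\,\varphi(\hat a_J)\big|_{\lambda=0}=\frac1k\,\partial_\lambda\,\mathbb E\,\varphi(\hat a^{\rm full}_J)\big|_{\lambda=0}.$$

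Weak pairwise dependence is thus halved relative to full attention, whatever the number of steps.

### 4.2 Excess entropy under any schedule

Let $h$ be differential entropy, $\operatorname{mmse}$ the minimum mean squared error, and $\gamma_i=\tau_i^2/(1-\tau_i)^2$ the signal-to-noise ratio of token $i$. For Gaussian $p$, call $j<i$ a *parent* of $i$ if $\mathbb E[a_i\mid a_{<i}]$ depends on $a_j$.

**Theorem 2.** *Let $p$ be a nondegenerate Gaussian. For the causal ODE sampler with any schedule,*
$$\Gamma_i:=h(\hat a_i\mid\hat a_{<i})-h(a_i\mid a_{<i})=\frac12\int_0^\infty\!\big[\operatorname{mmse}(a_i\mid x_{<i},x_i)-\operatorname{mmse}(a_i\mid a_{<i},x_i)\big]\,d\gamma_i, \tag{1}$$
*where the integral follows the schedule. Moreover $\Gamma_i\ge0$ and*
$$\mathrm{KL}(\hat p\,\|\,p)\ge\frac1d\sum_i\Gamma_i^2 .$$
*We have $\hat p=p$ if and only if, throughout the schedule, $\tau_i>0$ implies $\tau_j=1$ for every parent $j$ of $i$.*

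While the past is still noisy, token $i$ treats its uncertainty about that past as randomness of its own. Equation (1) measures how much of it remains in the output.

### 4.3 Smooth trajectories

Let $a$ be a centered scalar stationary Gaussian sequence with smooth positive spectral density $S$, normalized so that unit white noise has $S=1$. The outer spectral factor of $S+t$ is
$$\Phi_t(w)=\exp\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm i\xi}+w}{e^{\mathrm i\xi}-w}\log(S(\xi)+t)\,d\xi\Big),\qquad |w|<1,$$
extended continuously to $|w|=1$.

Let $M\ge1$ be an integer. A sequence $(S_n,\theta_n)$ with $\theta_n\downarrow0$ has *order $M$* if $R_n(u)=S_n(u\theta_n)/S_n(\theta_n)$ satisfies, for some constant $C$,
$$R_n(u)\to u^{-2M},\qquad R_n(u)\le Cu^{-2M}\ \text{ on }(0,\pi/\theta_n],\qquad |R_n(u)-1|\le C|u-1|\ \text{ on }[\tfrac12,2].$$
An example is white noise passed through $M$ low-pass filters, $S_n(\theta)=|1-r_ne^{\mathrm i\theta}|^{-2M}$, with $0<1-r_n=o(\theta_n)$. Orders $1$, $2$ and $3$ describe white velocity, white acceleration and white jerk.

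**Theorem 3.** *Run the causal ODE sampler with a shared schedule. Far from the start of the chunk, its finite-dimensional laws converge to those of a stationary Gaussian sequence with spectral density $\hat S$, where*
$$\log\frac{\hat S(\theta)}{S(\theta)}=\int_0^\infty\Big[\frac1{S(\theta)+t}-\operatorname{Re}\frac1{\Phi_t(0)\,\Phi_t(e^{\mathrm i\theta})}\Big]dt. \tag{2}$$
*Along every sequence of order $M$, the ratio $\hat S_n(\theta_n)/S_n(\theta_n)$ converges to a constant $\kappa_M$, given in (10). In particular,*
$$\kappa_1=1,\qquad \kappa_2=e^{\pi}\approx23.1,\qquad \kappa_3=e^{4\pi/\sqrt3}\approx1415 .$$

The bias therefore persists at high control rates. Its direction agrees with the jumps reported in [3], although we do not show that it causes them.

### 4.4 The optimal number of steps

Consider scalar actions that continue from a last committed action $a_0=0$:
$$a_i=\rho\,a_{i-1}+\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad 0<|\rho|<1. \tag{3}$$
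The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\rho$.

**Theorem 4.** *For the law (3) and all $H\ge1$, $N\ge2$, the causal $N$-step Euler sampler satisfies*
$$\inf_{\rm schedules}\mathrm{KL}(\hat p\,\|\,p)\;\asymp\;\min\Big\{\frac{H}{N^{2/3}},\ \frac{H^3}{N^2}\Big\}.$$
*With full attention, a shared schedule attains $\mathrm{KL}\lesssim H/N^2$.*

Error $\varepsilon\le1$ thus takes $N\asymp H^{3/2}/\sqrt\varepsilon$ causal steps. Generating one action at a time attains this rate.

The difficulty in the lower bound is that two errors compete. Overlapping neighbors raises entropy by Theorem 2, while large Euler steps lower it. A schedule could try to cancel one against the other. We construct one linear statistic of the sampler on which both errors have the same sign.

An exact solver does not restore parallel generation either.

**Corollary 5.** *For (3), the causal ODE sampler along any schedule with $N$ linear pieces has $\mathrm{KL}(\hat p\,\|\,p)\gtrsim H/N-1$.*

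### 4.5 Consequences for delayed distillation

**The two teachers differ.** The ideal suffix-masked teacher of [1] is the full-attention field of the first $H-K$ actions, so its ODE samples their demonstration law. The ideal causal teacher has the bias above, and a student with zero distillation loss inherits it. This does not contradict the theorems of [1], which compare the student with its teacher.

**Exact causal fields exist.** Let $p=\mathcal N(0,LL^\top)$, with $L$ the Cholesky factor. The paths $((1-\tau)I+\tau L)\epsilon$ define a causal field that samples $p$ in one Euler step. The flow-matching loss does not select this field, so the bias comes from combining that loss with the mask.

## 5. Closed-Form Examples

For scalar actions, put $P_i=\operatorname{Var}(a_i\mid x_{<i})$, $P_i^0=\operatorname{Var}(a_i\mid a_{<i})$ and $t=1/\gamma_i$. Then (1) reads
$$\log\frac{\operatorname{Var}(\hat a_i\mid\hat a_{<i})}{P_i^0}=2\Gamma_i=\int_0^\infty\Big[\frac1{P_i^0+t}-\frac1{P_i+t}\Big]dt. \tag{4}$$
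Both examples use a shared schedule.

**Two actions.** With unit variances and correlation $r$, we have $P_2=1-r^2/(1+t)$, and the integral equals $-\frac12\log(1-r^2)$. The generated conditional variance is $\sqrt{1-r^2}$ instead of $1-r^2$. At $r=0.99$ it is seven times too large.

**Random walk.** With unit increments, $P_{i+1}=1+P_it/(P_i+t)$. Hence $P_i$ increases to the root $P\ge1$ of $P^2=P+t$. Substituting $t=P^2-P$ shows that (4) tends to $1$. Late in the chunk, the conditional variance is too large by the factor $e$.

## 6. Conclusion

Causal attention closes the suffix for every delay, but it changes the distribution that flow matching samples. We computed this change for Gaussian chunks and found that it is large for smooth trajectories. Per-token schedules remove it only by ordering dependent actions. For autoregressive chunks, accurate Euler sampling then takes order $H^{3/2}$ steps, where order $H^{1/2}$ suffices with full attention. Appendix B lists what remains open.

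## A. Theoretical analyses

### A.1 Notation

Write $(\tau_i,1-\tau_i)=\varrho_i(s_i,c_i)$ with $s_i=\sin\phi_i$, $c_i=\cos\phi_i$ and $\phi_i\in[0,\pi/2]$. Set $y_i=x_i/\varrho_i$. In training $y_i=s_ia_i+c_i\epsilon_i$, and $y=x$ at both ends of the schedule.

For Gaussian $p$ we may assume zero mean, since translating $p$ translates the output. Let $m_i$ and $P_i$ be the mean and covariance of $a_i$ given $y_{<i}$. Let $D_i$ and $Q_i$ be those given $y_{\le i}$, and let $\hat\epsilon_i=\mathbb E[\epsilon_i\mid y_{\le i}]$. We drop the token index where it is clear. Gaussian conditioning gives, with $\nu=s^2P+c^2I$,
$$D=m+sP\nu^{-1}(y-sm),\qquad \hat\epsilon=c\,\nu^{-1}(y-sm),\qquad Q=c^2P\nu^{-1}. \tag{5}$$
Primes denote values after a step. Since $y=sD+c\hat\epsilon$, the Euler step and the ODE are
$$y'=s'D+c'\hat\epsilon,\qquad dy=(cD-s\hat\epsilon)\,d\phi=\big[cm+sc(P-I)\nu^{-1}(y-sm)\big]d\phi. \tag{6}$$
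Note that $sc(P-I)\nu^{-1}=\cot\phi\,(I-\nu^{-1})$. For fixed $P$, differentiating $\log\det\nu$ therefore gives
$$\tfrac12\log\det P=\int_0^{\pi/2}\cot\phi\;\operatorname{tr}(I-\nu^{-1})\,d\phi. \tag{7}$$

### A.2 Proof of Theorem 1

**Part (i).** The full field satisfies the continuity equation [14], and it equals $v$ when the actions are independent.

For the converse, Tweedie's formula gives
$$v_i^{\rm full}-v_i=\frac{1-\tau}{\tau}\,w_i,\qquad w_i=\nabla_i\log p_\tau(x_{>i}\mid x_{\le i})\in L^2(p_\tau).$$
If $v$ satisfies the equation at $\tau$, then
$$\mathbb E\sum_i\nabla_i\varphi\cdot w_i=0 \tag{8}$$
for smooth compactly supported $\varphi$. A cutoff extends this to smooth bounded $\varphi$ with gradient in $L^2(p_\tau)$.

Suppose inductively that $x_1,\dots,x_{k-1}$ are independent. We have $\mathbb E[w_k\mid x_{\le k}]=0$, and for $i<k$,
$$\mathbb E[w_i\mid x_{\le k}]=\nabla_i\log p_\tau(x_{i+1},\dots,x_k\mid x_{\le i})=\nabla_i\log p_\tau(x_k\mid x_{<k}).$$
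Take a smooth compactly supported $\chi$ and put $\psi(x_{<k})=\mathbb E[\chi(x_k)\mid x_{<k}]$. This function is smooth and bounded, and $\nabla_i\psi=\mathbb E[\chi w_i\mid x_{<k}]\in L^2$.

With $\varphi=\psi\chi$, equation (8) becomes $\mathbb E\|\nabla\psi\|^2=0$. Since $p_\tau>0$, the function $\psi$ is constant, so $x_k$ is independent of $x_{<k}$. Thus all the $x_i$ are independent. Dividing their characteristic function by that of the noise shows that the $a_i$ are independent.

**Part (ii).** For $\tau<1$, the velocity of token $i$ is $(D_i-x_i)/(1-\tau)$, where
$$D_i=\frac{\mathbb E_0[a_i(1+\lambda f)\mid\mathcal F_i]}{\mathbb E_0[1+\lambda f\mid\mathcal F_i]}.$$
Here $\mathbb E_0$ refers to $\mu^{\otimes H}$, and $\mathcal F_i$ is $\sigma(x)$ for full attention and $\sigma(x_{\le i})$ for causal attention. By compact support, $D_i$ has bounded derivatives in $(x,\lambda)$ for small $\lambda$. We may therefore differentiate through the finitely many steps and the expectation. At $\lambda=0$,
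$$\partial_\lambda D_i=\operatorname{Cov}_0(a_i,f\mid\mathcal F_i).$$

Under $\mathbb E_0$ the actions are independent given $\mathcal F_i$. With full attention, this covariance vanishes for $i\notin J$ and is a function $C_i(x_J)$ for $i\in J$. With causal attention, it equals $C_i$ for $i=\max J$ and vanishes for $i>\max J$. It also vanishes for $i<\max J$, because $a_{\max J}$ still has law $\mu$ and $f$ integrates to zero in it.

At $\lambda=0$ the two samplers coincide and apply the same map to every token. The derivative of $\mathbb E\varphi$ is linear in the forcing terms $C_i$, and by symmetry each $i\in J$ contributes equally. Full attention has $k$ contributions and causal attention has one. ∎

### A.3 Proof of Theorem 2

**Entropy.** The ODE (6) is linear and block lower triangular, with continuous coefficients. Thus $\hat a=G\epsilon$ with $G$ block lower triangular and invertible, and $\operatorname{Cov}(\hat a_i\mid\hat a_{<i})=G_{ii}G_{ii}^\top$. Liouville's formula for the diagonal block gives
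$$\log\det G_{ii}=\int\cot\phi_i\,\operatorname{tr}(I-\nu_i^{-1})\,d\phi_i .$$
Let $\nu_i^0$ and $Q_i^0$ be given by (5) with $P_i^0=\operatorname{Cov}(a_i\mid a_{<i})$. Subtracting (7) for $P_i^0$ yields
$$\Gamma_i=\int\cot\phi_i\,\operatorname{tr}\big((\nu_i^0)^{-1}-\nu_i^{-1}\big)\,d\phi_i. \tag{9}$$
By (5), $Q-Q^0=(c^4/s^2)((\nu^0)^{-1}-\nu^{-1})$. Also $d\gamma=(2s/c^3)\,d\phi$. This proves (1), and the substitution $t=\cot^2\phi$ gives (4).

Write $\mathbb E[a_i\mid a_{<i}]=B_ia_{<i}$. Then
$$P_i-P_i^0=B_i\operatorname{Cov}(a_{<i}\mid y_{<i})B_i^\top\succeq0,$$
so $\Gamma_i\ge0$.

**KL bound.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $(P_i^0)^{-1}G_{ii}G_{ii}^\top$. Their logarithms sum to $2\Gamma_i$. By Jensen's inequality, the $i$-th term in the chain rule for KL is at least
$$\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\ge\tfrac d2\big(e^{2\Gamma_i/d}-1-2\Gamma_i/d\big)\ge\Gamma_i^2/d .$$

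**Exact schedules.** The matrix $\operatorname{Cov}(a_{<i}\mid y_{<i})$ vanishes on clean tokens and is positive definite on the others. Hence $P_i=P_i^0$ exactly when all parents of $i$ are clean.

Suppose $\tau_i>0$ at a time when some parent is not clean. By monotonicity, the integrand of (9) is positive on an initial interval of $\phi_i$. Then $\Gamma_i>0$ and $\hat p\ne p$.

Otherwise, $P_i=P_i^0$ and $m_i=B_i\hat a_{<i}$ are constant while token $i$ moves. The solution of (6) is $y_i=s_im_i+\nu_i^{1/2}\epsilon_i$. It ends at $B_i\hat a_{<i}+(P_i^0)^{1/2}\epsilon_i$, which has the correct conditional law. ∎

### A.4 Proof of Theorem 3

**Idea of the proof.** Far from the start of the chunk, the filters at different noise levels are convolutions and therefore commute. On a power-law spectrum, their phase is that of a Butterworth polynomial.

**The stationary limit.** Index the chunk by $i\ge-n$. By causality, its right endpoint is irrelevant. By (5) and (6),
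$$\frac{dy}{d\phi}=V^{(n)}_\phi y,\qquad V_\phi^{(n)}=\cot\phi\,(I-A^{(n)}_\phi),\qquad (A_\phi^{(n)}y)_i=\frac{y_i-\mathbb E[y_i\mid y_{<i}]}{\nu_i}.$$
Extend $V^{(n)}_\phi$ by zero to $\ell^2(\mathbb Z)$.

These operators are bounded uniformly in $n$ and $\phi$. First, $A=\operatorname{diag}(\nu_i)^{-1/2}\Lambda^{-1}$ with $\Lambda$ the Cholesky factor of $\operatorname{Cov}(y)$, so $\|A\|\le1/\min(1,\min S)$. This suffices away from $\phi=0$.

Near $\phi=0$, write $\operatorname{Cov}(y)=I+s^2E$. The Toeplitz matrix $|E|$ of absolute values is bounded, because $S$ is smooth. A Neumann series bounds the prediction coefficients entrywise by $\sum_{j\ge1}s^{2j}|E|^j$. Together with $\nu_i=1+O(s^2)$, this gives $\|I-A\|=O(s^2)$.

As $n\to\infty$, each predictor converges in $L^2$ to the predictor from the infinite past. The spectral density of $y$ is bounded below, so its coefficients converge in $\ell^2$. Hence $(V_\phi^{(n)})^\top$ converges strongly to $V_\phi^\top$, where $V_\phi$ is a convolution. By dominated convergence in the Picard series, the rows of the solution operators converge in $\ell^2$ to those of $\exp\int_0^{\pi/2}V_\phi\,d\phi$. The finite-dimensional laws therefore converge.

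Put $t=\cot^2\phi$. The Wold representation of $y$ has transfer function $s\Phi_t$ and innovation variance $s^2\Phi_t(0)^2$ [13]. The limit of $A^{(n)}_\phi$ thus has symbol $1/(s^2\Phi_t(0)\Phi_t(e^{\mathrm i\theta}))$, and
$$\log\hat S(\theta)=2\int_0^{\pi/2}\cot\phi\Big(1-\operatorname{Re}\frac1{s^2\Phi_t(0)\Phi_t(e^{\mathrm i\theta})}\Big)d\phi .$$
Subtract twice (7) with $P=S(\theta)$ and change variables to $t$. This gives (2).

**The power-law limit.** Take a sequence of order $M$ and drop its index. Put $t=\zeta S(\theta)$ and $f(u)=\log(1+R(u)/\zeta)$. Since $S$ is even, the definition of $\Phi_t$ gives $\Phi_t(0)=\sqrt t\,e^{\delta}$ and $\Phi_t(e^{\mathrm i\theta})=\sqrt{S(\theta)+t}\;e^{\mathrm i\beta}$, where
$$\delta=\frac\theta{2\pi}\int_0^{\pi/\theta}\!f(u)\,du,\qquad \beta=\frac1{2\pi}\int_0^{\pi/\theta}\!\big(f(u)-f(1)\big)\frac{\theta\sin\theta}{\cos u\theta-\cos\theta}\,du .$$
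The right side of (2) becomes
$$\int_0^\infty\Big[\frac1{1+\zeta}-\frac{e^{-\delta}\cos\beta}{\sqrt{\zeta(1+\zeta)}}\Big]d\zeta .$$

The kernel in $\beta$ tends to $2/(1-u^2)$ and is $O(1/|1-u^2|)$ uniformly for $\theta\le\pi/2$. We have $f(u)\le\log(1+Cu^{-2M}/\zeta)$, whose integral is $O(\zeta^{-1/(2M)})$. On $[\frac12,2]$ we have $|f(u)-f(1)|\le C|u-1|/\zeta$. Dominated convergence gives $\delta\to0$ and
$$\beta\to\beta_\infty=\frac1\pi\int_0^\infty\log\frac{1+(w/u)^{2M}}{1+w^{2M}}\,\frac{du}{1-u^2},\qquad w=\zeta^{-1/(2M)} .$$
The same bounds give $\delta+|\beta|=O(\zeta^{-1/(2M)})$ for $\zeta\ge1$. The integrand in $\zeta$ is therefore uniformly $O(\zeta^{-1-1/(2M)})$ at infinity and $O(\zeta^{-1/2})$ at zero. We may pass to the limit in that integral too.

**The constant.** For $\operatorname{Re}q>0$, with principal branches,
$$\frac1\pi\int_0^\infty\big[\log(1+q^2/u^2)-\log(1+q^2)\big]\frac{du}{1-u^2}=\arctan q .$$
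Indeed, both sides vanish as $q\downarrow0$, and the derivative of the left side is
$$\frac{2q}{\pi(1+q^2)}\int_0^\infty\frac{du}{u^2+q^2}=\frac1{1+q^2}.$$

Let $\omega_k=e^{\mathrm i\pi(2k-1-M)/(2M)}$ for $k=1,\dots,M$. These numbers have positive real part, are closed under conjugation, and satisfy $\prod_k(1+\omega_k^2X)=1+X^M$. Hence $\beta_\infty=\sum_k\arctan(\omega_kw)$.

Define the Butterworth polynomial $\mathcal B_M(X)=\prod_k(1+\omega_kX)=\sum_jb_jX^j$, which has real coefficients. Since $e^{\mathrm i\arctan q}=(1+\mathrm iq)/\sqrt{1+q^2}$,
$$e^{\mathrm i\beta_\infty}=\mathcal B_M(\mathrm iw)\sqrt{\zeta/(1+\zeta)} .$$
Using $\int_0^\infty\zeta^{-\alpha}(1+\zeta)^{-1}d\zeta=\pi/\sin\pi\alpha$ for $0<\alpha<1$, we obtain
$$\log\kappa_M=\int_0^\infty\frac{1-\operatorname{Re}\mathcal B_M(\mathrm iw)}{1+\zeta}\,d\zeta=\pi\sum_{j=1}^{\lfloor M/2\rfloor}\frac{(-1)^{j-1}b_{2j}}{\sin(\pi j/M)}. \tag{10}$$
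The stated values follow from $\mathcal B_1=1+X$, $\mathcal B_2=1+\sqrt2X+X^2$ and $\mathcal B_3=1+2X+2X^2+X^3$. ∎

### A.5 Proof of Theorem 4

**Idea of the proof.** The Euler sampler is a linear map with nonnegative coefficients, so it obeys a comparison principle. We run it on a geometric sequence and compare it with a barrier that ends at the correct output. Large steps and overlap between neighbors both widen the gap to this barrier (Lemma 1). A schedule with few steps cannot avoid both.

**Setup.** Flipping the signs of alternate tokens lets us assume $\rho>0$. By the Markov property,
$$m_1=0,\qquad P_1=1,\qquad m_{i+1}=\rho D_i,\qquad P_{i+1}=1+\rho^2Q_i .$$
Since $Q=(1/P+\tan^2\phi)^{-1}$, induction on $i$ shows that $P_i$ is nonincreasing along the schedule and ends at $1$. It also gives
$$1\le\nu_i\le P_i\le\frac1{1-\rho^2},\qquad Q_i\ge c_i^2 .$$
For a step with $\Delta=\phi'-\phi$, equations (5) and (6) give
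$$y'=gy+(s'-gs)\,m,\qquad g=\frac{ss'P+cc'}{\nu}. \tag{11}$$
The angle addition formulas show that
$$g=\cos\Delta+\frac{sc(P-1)\sin\Delta}{\nu}\ge\cos\Delta,\qquad s'-gs=\frac{c\sin\Delta}{\nu}\ge0 .$$
Also $D=(sPy+c^2m)/\nu$ has nonnegative coefficients. Hence $\hat a=G\epsilon$ with $G$ lower triangular and entrywise nonnegative.

The data are $a=L\xi$, with $L_{ij}=\rho^{i-j}$ for $j\le i$. Put $W=L^{-1}G$. Then
$$\mathrm{KL}(\hat p\,\|\,p)=\sum_i\Big[\tfrac12\|W_{i\cdot}\|^2-\tfrac12-\log W_{ii}\Big]\ge\tfrac12\|W-I\|_F^2\ge\tfrac{(1-\rho)^2}2\|G-L\|_F^2, \tag{12}$$
using $-\log w\ge1-w$ and $\|L\|\le1/(1-\rho)$. The KL is infinite if some $W_{ii}=0$.

We measure the discretization and the overlap of token $i$ by
$$\Pi_i=\prod_n\cos\Delta_i^n,\qquad O_i=\max_n\,s_i^n(P_i^n-1).$$

**Lemma 1 (Both errors have the same sign).** *For every schedule, every $z\in(\rho,1]$ and every $i$,*
$$u_i:=\sum_{j\le i}z^{i-j}(L-G)_{ij}\;\ge\;\frac{\sqrt{1-\rho^2}}2\,(1-\Pi_i)+\frac{z-\rho}{2\rho}\,\Pi_iO_i .$$

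*Proof.* Run the sampler on the deterministic input $e_i=z^{-i}$. Put $b=Le$, $b_0=0$ and $\alpha=z/\rho>1$. At each step define the barrier
$$\bar m_i=\rho b_{i-1}-\tfrac\alpha2(P_i-1)e_i,\qquad \bar y_i=s_i\bar m_i+\sqrt{\nu_i}\,e_i .$$
Initially $\bar y=e$, and finally $\bar y=b$. Thus $u_i^n=(\bar y_i^n-y_i^n)/e_i$ starts at $0$ and ends at $u_i$.

*The barrier controls the filter.* We claim that $y\le\bar y$ coordinatewise implies $m_i\le\bar m_i$ for all $i$. Both are zero for $i=1$. Suppose the claim holds for $i$, and put $k=sP/\sqrt\nu$, so that $k^2=P-Q$. Using $k\le(1+k^2)/2$,
$$D_i\le\bar m_i+ke_i\le b_i-\tfrac12Q_ie_i-\tfrac{\alpha-1}2(P_i-1)e_i\le b_i-\tfrac12Q_ie_i .$$
Multiplying by $\rho$ gives $m_{i+1}\le\bar m_{i+1}$, because $\rho Q_ie_i=\alpha(P_{i+1}-1)e_{i+1}$.

*One step.* Assume $y\le\bar y$ before a step, and fix a token. By (11) and the claim,
$$y'\le s'\bar m+g(\sqrt\nu-u)\,e .$$
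Since $\bar m'-\bar m=\frac\alpha2(P-P')e$, it follows that
$$u'\ge gu+\tfrac\alpha2s'(P-P')+\sqrt{\nu'}-g\sqrt\nu .$$
Let $\tilde\nu=s'^2P+c'^2$, which combines the new angle with the old $P$. Since $\tilde\nu\ge\nu'\ge1$,
$$\sqrt{\tilde\nu}-\sqrt{\nu'}\le\tfrac12(\tilde\nu-\nu')\le\tfrac12s'(P-P').$$
Lagrange's identity gives $\tilde\nu-g^2\nu=P\sin^2\!\Delta/\nu\ge1-\cos\Delta$. As $\tilde\nu\le1/(1-\rho^2)$,
$$\sqrt{\tilde\nu}-g\sqrt\nu\ge\frac{1-\cos\Delta}{2\sqrt{\tilde\nu}}\ge\tfrac{\sqrt{1-\rho^2}}2(1-\cos\Delta).$$
Combining these with $g\ge\cos\Delta$ and $u\ge0$,
$$u'\ge u\cos\Delta+\tfrac{\sqrt{1-\rho^2}}2(1-\cos\Delta)+\tfrac{\alpha-1}2s'(P-P'). \tag{13}$$
In particular $u'\ge0$ for every token, so $y\le\bar y$ holds at all steps.

*Summing the steps.* Unrolling (13) gives
$$u_i\ge\tfrac{\sqrt{1-\rho^2}}2(1-\Pi_i)+\tfrac{\alpha-1}2\,\Pi_i\sum_ns_i^{n+1}(P_i^n-P_i^{n+1}).$$
All terms of the sum are nonnegative. For any $n_0$, those with $n\ge n_0$ add up to at least $s_i^{n_0}(P_i^{n_0}-1)$. The sum is therefore at least $O_i$. ∎

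**Lower bound.** Take $z=(1+\rho)/2$. Cauchy–Schwarz gives $u_i^2\le\|(L-G)_{i\cdot}\|^2/(1-z^2)$. By (12),
$$\mathrm{KL}\gtrsim\sum_iu_i^2 .$$
Call token $i$ *good* if $\Pi_i>\cos(\pi/12)$ and $O_i<\rho^2/8$. Let $B$ be the number of other tokens. Each of those has $u_i\gtrsim1$ by Lemma 1. If $B\ge H/2$, then $\mathrm{KL}\gtrsim H$ and we are done. Assume $B<H/2$.

For a good token, define the window of steps
$$I_i=\{n:\ \pi/6\le\phi_i^n<\pi/3\}.$$
All increments of this token are below $\pi/12$. Hence $I_i$ is a nonempty interval, and its increments sum to at least $\pi/12$. From $\cos\Delta\le e^{-\Delta^2/2}$ and Cauchy–Schwarz, $\Pi_i\le\exp(-\pi^2/(288|I_i|))$. Lemma 1 then gives
$$u_i\gtrsim1/|I_i| .$$

If $i-1$ and $i$ are both good, then $I_{i-1}$ ends before $I_i$ begins. Otherwise, at $n=\min I_i$ we would have $s_i\ge\frac12$ and $P_i-1\ge\rho^2c_{i-1}^2\ge\rho^2/4$, contradicting $O_i<\rho^2/8$.

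The good tokens form at most $B+1$ runs, and the windows within a run are disjoint. Therefore $\sum_{\rm good}|I_i|\le(B+1)N$. There are at least $H/2$ good tokens, so convexity of $x^{-2}$ gives
$$\mathrm{KL}\gtrsim B+\frac{H^3}{(B+1)^2N^2}.$$
For $B=0$ this is $H^3/N^2$. For $B\ge1$, use $\max\{B,X/B^2\}\ge X^{1/3}$ with $X=H^3/(4N^2)$ to get $\mathrm{KL}\gtrsim HN^{-2/3}$.

**Upper bound.** Choose integers $k\ge2$ and $\ell\ge1$ with $k\ell\le N$. Split the chunk into consecutive blocks of length $\ell$, the last possibly shorter. Run the blocks in parallel. Within a block, generate the tokens in order, each with $k$ equal increments of $\phi$. Every token then has $\Pi=\cos^k(\pi/2k)$, and $-\log\Pi\lesssim1/k$.

Suppose token $i$ is first in the chunk, or is not first in its block. While it moves, $P=1$ and $m=\rho\hat a_{i-1}$, with $\hat a_0=0$. By (11), $\hat a_i-\rho\hat a_{i-1}=\Pi\epsilon_i$. Its term in (12) is
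$$\tfrac12(\Pi^2-1)-\log\Pi\le\log^2\Pi\lesssim k^{-2}.$$

Each of the other $\lceil H/\ell\rceil-1$ tokens contributes $\lesssim1$. Indeed, $W_{ii}=\prod_ng_i^n\ge\Pi$. Also, Lemma 1 with $z=1$ bounds the row sums of the nonnegative matrix $G$ by $1/(1-\rho)$, so $\|W_{i\cdot}\|\le2/(1-\rho)$. In total,
$$\mathrm{KL}\lesssim\lceil H/\ell\rceil-1+H/k^2 .$$
The choice $k=\max\{2,\lfloor N^{1/3}\rfloor\}$, $\ell=\lfloor N/k\rfloor$ gives $HN^{-2/3}$. If $N\ge2H$, the choice $\ell=H$, $k=\lfloor N/H\rfloor$ gives $H^3/N^2$. If $N<2H$, then $H^3/N^2>H/4$, so the first bound suffices.

**Full attention.** Use $N$ shared equal increments of $\phi$. The sampler decouples in an eigenbasis of $LL^\top$, whose eigenvalues $\lambda$ lie in $[(1+\rho)^{-2},(1-\rho)^{-2}]$. In each direction, (11) holds with $m=0$ and $P=\lambda$.

Define $\psi$ by $\tan\psi=\sqrt\lambda\tan\phi$. Then $g=\sqrt{\nu'/\nu}\,\cos(\psi'-\psi)$, so the total gain is $\sqrt\lambda\,w$ with $w=\prod_n\cos(\psi^{n+1}-\psi^n)$. Since $d\psi/d\phi\asymp1$, all increments of $\psi$ are $\asymp1/N$. They sum to $\pi/2$, so for $N\ge2$ each is bounded away from $\pi/2$. Hence $-\log w\lesssim1/N$, and each direction contributes at most $\log^2w\lesssim N^{-2}$. ∎

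### A.6 Proof of Corollary 5

Let $n_i$ be the piece in which $\tau_i$ first reaches $\frac12$. A strictly increasing run of the $n_i$ has length at most $N$. Hence $n_i\le n_{i-1}$ for at least $H/N-1$ indices.

For such an index, $\tau_{i-1}\le\frac34$ and $\tau_i\ge\frac14$ at the midpoint of piece $n_{i-1}$. Until then, $P_i\ge1+\rho^2c_{i-1}^2\ge1+\rho^2/10$, and token $i$ passes through all $t\ge9$. By (4),
$$2\Gamma_i\ge\log(1+\rho^2/100).$$
The KL bound of Theorem 2 completes the proof. ∎

## B. Limitations

**Non-Gaussian data.** Theorem 1(i) concerns the probability path, and Theorem 1(ii) concerns weak dependence. We do not characterize all non-Gaussian laws whose endpoint is sampled exactly.

**Samplers.** Theorem 4 covers Euler sampling with deterministic monotone schedules on the family (3). It does not cover re-noising, schedules that adapt to the sample, or distilled samplers. The constants of Theorem 3 are for the exact ODE and will differ on a coarse grid.

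**Trained policies.** We analyze population minimizers and ran no experiments. The results measure distance from the demonstration law, which need not translate into lower task success.
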